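\documentclass[journal, onecolumn]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\bfx}{{\boldsymbol x}}
\newcommand{\bfy}{{\boldsymbol y}}
\newcommand{\bfu}{{\boldsymbol u}}
\newcommand{\cB}{{\mathcal B}}
\newcommand{\cC}{{\mathcal C}}
\newcommand{\cP}{{\mathcal P}}
\newcommand{\cS}{{\mathcal S}}
\newcommand{\cZ}{{\mathcal Z}}
\newcommand{\floor}[1]{\left\lfloor #1\right\rfloor}
\newcommand{\etal}{\emph{et al.}}

\begin{document}

\title{Closed-Form Sphere-Packing Bounds for Subblock-Constrained Codes:\\
A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

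\begin{abstract}
Kiah, Tandon and Motani (2019) stated closed forms for the generalized sphere-packing bound for binary codes whose words consist of $m$ subblocks of length $L$. Each subblock has weight exactly $w$ in a \emph{constant subblock-composition code} (CSCC), and at least $w$ in a \emph{subblock energy-constrained code} (SECC). We give a short treatment by double counting. For CSCCs, the bound is the size of the constrained space divided by the largest number of balls through one word. For single-error-correcting SECCs with either $m=1$ and $w\ge L/2$, or $w=L-1$ and $m\le 2L-2$, one argument on four consecutive weight levels replaces eight optimality certificates and their verification. The formula for $w=L-1$ was originally stated for all $m\le 2L$. We show that it is not the optimum when $L\ge2$ and $m\in\{2L-1,2L\}$, and we determine the optimum in these cases.
\end{abstract}

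\section{Introduction}

A subblock constraint cuts a codeword into pieces of equal length and imposes the same condition on each piece. Such constraints are used, for instance, when a signal must deliver energy at a steady rate while it carries information~\cite{TMV16}. The two basic binary examples are \emph{constant subblock-composition codes} (CSCCs), where the weight of each piece is prescribed, and \emph{subblock energy-constrained codes} (SECCs), where it is bounded from below. Tandon \etal~\cite{TKM18} bounded the sizes and rates of such codes under a minimum distance requirement.

The \emph{generalized sphere-packing bound} on the size of a code is the optimum of a linear program. It originates in the work of Kulkarni and Kiyavash~\cite{KK13} on deletions, and was developed by Fazeli \etal~\cite{FVY15} and by Cullina and Kiyavash~\cite{CK16}. The main result of Kiah, Tandon and Motani~\cite{KTM19} is the evaluation of this optimum for CSCCs and for two families of single-error-correcting SECCs. Rameshwar and Kashyap~\cite{RK23} later bounded constrained codes with a different program, of Delsarte type, and they refer to the work of Kiah \etal\ for the closed forms. We know of no other derivation of the SECC formulas.

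Most of the effort in~\cite{KTM19} goes into the SECCs. There the program is first reduced by its automorphisms. Eight primal--dual pairs are then tabulated, one for each family and each residue modulo four. One pair is checked in fourteen cases, with several inequalities between binomial coefficients, and the checks for the other seven are omitted.

In this paper, we observe that the SECC problem splits into independent pieces, each made of at most four consecutive weight levels, and that one count solves a piece for both families. The resulting proof needs no reduction by automorphisms, no separate treatment of the residues, and no calculation with binomial coefficients. It also shows that the range claimed in~\cite{KTM19} for one of the families is too large by two values of $m$. We solve the program for those values as well.

\section{Generalized Sphere-Packing Bound}\label{sec:GSP}

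Fix a nonempty space $\cS\subseteq\{0,1\}^n$ and a radius $t$, and let $\cB(\bfx)$ be the set of all binary words within Hamming distance $t$ of $\bfx$. By a \emph{ball} we mean a set $\cB(\bfx)$ with $\bfx\in\cS$. For a nonnegative function $Y$, write $Y(\cZ)$ for the sum of its values on a set $\cZ$, and $\|Y\|$ for its total \emph{mass}.

A \emph{cover} is a function $Y:\{0,1\}^n\to\mathbb{R}_{\ge0}$ that gives every ball mass at least one. The generalized sphere-packing bound is
\begin{equation}\label{eq:gsp}
\Phi_t(\cS)\triangleq\min\{\|Y\| : Y \text{ is a cover}\}.
\end{equation}
A function $X:\cS\to\mathbb{R}_{\ge0}$ places on each word $\bfy\in\{0,1\}^n$ the \emph{load} $X(\cB(\bfy)\cap\cS)$. We call $X$ a \emph{packing} if no load exceeds one. Our only tool is weak duality, in the following form.

\begin{lemma}\label{lem:count}
For all $X:\cS\to\mathbb{R}_{\ge0}$ and $Y:\{0,1\}^n\to\mathbb{R}_{\ge0}$,
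\begin{equation}\label{eq:count}
\sum_{\bfx\in\cS}X(\bfx)\,Y(\cB(\bfx))=\sum_{\bfy\in\{0,1\}^n}Y(\bfy)\,X(\cB(\bfy)\cap\cS).
\end{equation}
If $X$ is a packing and $Y$ is a cover, then $\|X\|\le\Phi_t(\cS)\le\|Y\|$.
\end{lemma}

\begin{IEEEproof}
Both sides of \eqref{eq:count} sum $X(\bfx)Y(\bfy)$ over the pairs at distance at most $t$. For a packing and a cover, the left side is at least $\|X\|$ and the right side is at most $\|Y\|$.
\end{IEEEproof}

The indicator function of a code in $\cS$ with minimum distance at least $2t+1$ is a packing. Such a code therefore has at most $\Phi_t(\cS)$ words, which is the bound of~\cite{FVY15,CK16}.

\subsection{Subblock-Constrained Codes}

Let $n=mL$ and $0\le w\le L$, and view a word as $m$ subblocks of length $L$. As in~\cite{KTM19}, we write $\cC(m,L,w)$ for the set of words in which every subblock has weight $w$, and $\cS(m,L,w)$ for the set in which every subblock has weight at least $w$. We prove the following.
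\begin{enumerate}[(A)]
\item For CSCCs, we express \eqref{eq:gsp} as a minimum over a set whose size is bounded in terms of $t$ alone (Proposition~\ref{prop:cscc}). We evaluate it when $t\in\{1,2\}$ and $t\le w\le L-t$ (Corollary~\ref{cor:cscc}). These correspond to \cite[Props.~4 and~5, Cor.~6]{KTM19}.
\item For SECCs with $t=1$, we evaluate \eqref{eq:gsp} when $m=1$ and $w\ge L/2$, and when $w=L-1$ and $m\le2L-2$ (Theorem~\ref{thm:secc}). This is our main proof, and it corresponds to \cite[Props.~11 and~12]{KTM19}.
\item For SECCs with $t=1$, $w=L-1\ge1$ and $m\in\{2L-1,2L\}$, we find the value of \eqref{eq:gsp}, which is smaller than the one stated in \cite[Prop.~11]{KTM19} (Proposition~\ref{prop:boundary}).
\end{enumerate}
Since $w\ge L/2$ is a standing assumption in~\cite{KTM19}, parts (B) and (C) together cover all parameters of its two SECC formulas. Statement numbers and corrections refer to the arXiv text of~\cite{KTM19}.

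\section{Closed-Form Solutions by Double Counting}\label{sec:closed}

\subsection{Constant Subblock-Composition Codes}

Let $\cS=\cC(m,L,w)$. The \emph{degree} of a word is the number of balls that contain it, and $\Delta$ denotes the largest degree. The \emph{profile} of a word is the multiset $\bfu=[u_1,\ldots,u_m]$ of its subblock weights. A word has positive degree exactly when its profile belongs to
\[\cP\triangleq\Big\{\bfu:\sum_{i=1}^m|u_i-w|\le t\Big\}.\]
Let $O_\bfu$ be the set of words with profile $\bfu$. Permuting the subblocks, and the coordinates within them, preserves distances and is transitive on $\cS$ and on $O_\bfu$. So all words of $O_\bfu$ have the same degree $\Delta_\bfu$, and all balls contain the same number $M_\bfu$ of words of $O_\bfu$.

The first equality below is an instance of a standard fact about transitive hypergraphs; see \cite[Ch.~1]{SU97}, and \cite[Lemma~1]{FVY15} for the lower bound.

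\begin{proposition}\label{prop:cscc}
For all $m,L,w,t$,
\[\Phi_t(\cC(m,L,w))=\frac{1}{\Delta}\binom{L}{w}^m=\min_{\bfu\in\cP}\frac{|O_\bfu|}{M_\bfu}.\]
Moreover, $|\cP|\le N(t)\triangleq\sum_{i+j\le t}p(i)p(j)$, where $p$ is the partition function. Equality holds if $t\le\min\{m,w,L-w\}$.
\end{proposition}

\begin{IEEEproof}
Counting incidences between balls and words of $O_\bfu$ gives $|\cS|M_\bfu=|O_\bfu|\Delta_\bfu$. So for each $\bfu\in\cP$, the function equal to $1/M_\bfu$ on $O_\bfu$ and zero elsewhere is a cover of mass $|O_\bfu|/M_\bfu=|\cS|/\Delta_\bfu$. The least of these masses is $|\cS|/\Delta$, which is also the mass of the constant packing $1/\Delta$. Now apply Lemma~\ref{lem:count}.

A profile in $\cP$ is determined by the positive and the negative numbers among the $u_i-w$. Their absolute values form two partitions of total size at most $t$, and every such pair of partitions occurs if $t\le\min\{m,w,L-w\}$.
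\end{IEEEproof}

\begin{corollary}\label{cor:cscc}
Let $t\in\{1,2\}$, $t\le w\le L-t$ and $v=\max\{w,L-w\}$. Then $\Phi_t(\cC(m,L,w))=\binom{L}{w}^m/\Delta$, where
\[
\Delta=\begin{cases}
v+1, & \text{if } t=1,\\
\max\{1+mw(L-w),\,(v+1)^2\}, & \text{if } t=2 \text{ and } m\ge2,\\
\max\{1+w(L-w),\,\binom{v+2}{2}\}, & \text{if } t=2 \text{ and } m=1.
\end{cases}
\]
\end{corollary}

\begin{IEEEproof}
Take a word with profile $\bfu\in\cP$ and put $e=\sum_i|u_i-w|$. Its distance to any word of $\cS$ is one of $e,e+2,e+4,\ldots$. If $e=0$, its degree is $1$ for $t=1$ and $1+mw(L-w)$ for $t=2$. If $e>0$, its degree is the number of ways to reach $\cS$ by flipping exactly $e$ bits. For $e=1$ the largest such number is $v+1$. For $e=2$ it is $\binom{v+2}{2}$ if one subblock has the wrong weight, and $(v+1)^2$ if two do. Finally, $v+1\le\binom{v+2}{2}\le(v+1)^2$.
\end{IEEEproof}

\begin{remark}\hfill
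\begin{enumerate}[(i)]
\item The expressions in \cite[Cor.~6]{KTM19} follow from the identity $\binom{L}{w}/(w+1)=\binom{L}{w+1}/(L-w)$, the fact that $(w+1)^2\ge1+mw(L-w)$ exactly when $w\ge(mL-2)/(m+1)$, and the symmetry $w\leftrightarrow L-w$. The expression given there for $t=2$ requires $m\ge2$.
\item For general $t$, the degree $\Delta_\bfu$ is the sum of the coefficients of $z^0,\ldots,z^t$ in $\prod_iP_{u_i}(z)$, where $P_u(z)=\sum_{a-b=u-w}\binom{u}{a}\binom{L-u}{b}z^{a+b}$. For $\bfu\in\cP$, all but at most $t$ factors equal $P_w(z)=1+O(z^2)$, whose powers can be expanded modulo $z^{t+1}$ by the binomial theorem. Thus $\Delta$ can be found with a number of arithmetic operations that depends only on $t$.
\end{enumerate}
\end{remark}

\subsection{Subblock Energy-Constrained Codes}

Let $\cS=\cS(m,L,w)$ and $t=1$. The \emph{level} of a binary word is its number of zeros. Let $\cS_k$ be the set of words of $\cS$ at level $k$, and let $r=m(L-w)$ be the highest level in $\cS$. Changing a zero to a one never leads out of $\cS$, so every word of $\cS_k$ has exactly $k$ neighbors in $\cS_{k-1}$. In the two families below, every word of $\cS_k$ with $k<r$ also has the same number $b_k$ of neighbors in $\cS_{k+1}$, and $b_k$ decreases with $k$.

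\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|c|c|c|c|}\hline
Family & $r$ & $b_k$ & $|\cS_k|$\\ \hline
$m=1$ & $L-w$ & $L-k$ & $\binom{L}{k}$\\
$w=L-1$ & $m$ & $(m-k)L$ & $\binom{m}{k}L^k$\\ \hline
\end{tabular}
\end{center}

Define
\begin{equation}\label{eq:F}
f_0=f_1\triangleq1,\qquad
f_j\triangleq\frac{|\cS_{j-2}|+|\cS_{j-1}|}{j}\quad(2\le j\le r),\qquad
F\triangleq\sum_{i=0}^{\floor{r/4}}f_{r-4i}.
\end{equation}

\begin{theorem}\label{thm:secc}
Suppose that either $m=1$ and $w\ge L/2$, or $w=L-1$ and $m\le2L-2$. Then $\Phi_1(\cS(m,L,w))=F$.
\end{theorem}

\begin{IEEEproof}
For each $j=r,r-4,r-8,\ldots$ with $j\ge0$, we construct two nonnegative functions of mass $f_j$:
\begin{itemize}
\item a function $Y_j$ that gives mass at least one to every ball centered at levels $j-3,\ldots,j$;
\item a packing $X_j$ whose load vanishes outside levels $j-2,\ldots,j+1$.
\end{itemize}
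The first ranges together contain every level of $\cS$, so $\sum_jY_j$ is a cover. The second ranges are disjoint, so $\sum_jX_j$ is a packing. Both sums have mass $F$, and the theorem then follows from Lemma~\ref{lem:count}.

For $j\le1$, let $X_j$ and $Y_j$ both be the indicator of the all-ones word. Now let $j\ge2$. Except in the \emph{top case}, where $w=L-1$ and $j=m$, we have
\begin{equation}\label{eq:room}
b_{j-1}\ge j+1.
\end{equation}
Indeed, $2j\le L$ in the first family, and $b_{j-1}\ge2L\ge m\ge j+1$ in the second. In the top case $b_{j-2}=2L\ge j$. So $b_{j-2}\ge j$ holds in all cases.

\emph{The function $Y_j$.} Put $\cZ=\cS_{j-2}\cup\cS_{j-1}$. A ball centered at level $j$, $j-1$, $j-2$ or (if $j\ge3$) $j-3$ contains, respectively,
\begin{equation}\label{eq:four}
j,\qquad 1+(j-1),\qquad 1+b_{j-2},\qquad b_{j-3}
\end{equation}
words of $\cZ$. Each of these numbers is at least $j$. We therefore take $Y_j=1/j$ on $\cZ$ and zero elsewhere. Its mass is $|\cZ|/j=f_j$.

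\emph{The packing $X_j$.} Let $X_j$ equal $\alpha=1/b_{j-2}$ on $\cS_{j-1}$, equal $\beta=(1-\alpha)/b_{j-1}$ on $\cS_j$, and vanish elsewhere. Every word of $\cZ$ then has load one, since $b_{j-2}\alpha=1$ and $\alpha+b_{j-1}\beta=1$. By \eqref{eq:four}, every ball used by $X_j$ has $Y_j$-mass exactly one. Hence \eqref{eq:count} reads $\|X_j\|=\|Y_j\|=f_j$.

It remains to bound the loads outside $\cZ$. A word outside $\cZ$ with positive load has level $j$ or $j+1$. At level $j$ its load is at most $j\alpha+\beta$, and at level $j+1$ it is at most $(j+1)\beta$. Under \eqref{eq:room} we have $\alpha,\beta\le1/(j+1)$, so both loads are at most one.

In the top case, $\alpha=1/(2L)$ and $\beta<1/L\le1/2$. The load at level $m$ is at most $m\alpha+\beta<(m+2)/(2L)\le1$. A word at level $m+1$ has two zeros in some subblock, and a neighbor in $\cS$ must differ from it at one of these two positions. So its load is at most $2\beta<1$.
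\end{IEEEproof}

\begin{example}
For $m=4$, $L=3$ and $w=2$, the levels of $\cS$ have sizes $1,12,54,108,81$. The bound is $f_4+f_0=(54+108)/4+1=41.5$, in agreement with \cite[Example~4]{KTM19}.
\end{example}

\begin{remark}\label{rem:secc}\hfill
\begin{enumerate}[(i)]
\item Writing out \eqref{eq:F} for each family and each residue of $r$ modulo four gives the eight sums of \cite[Props.~11 and~12]{KTM19}, apart from one misprint. In Prop.~12(ii) the upper limit should be $\floor{(L-w)/4}-1$, as it is in Table~II of that paper.
\item For $j\ge2$, the values of $X_j$ and $Y_j$ are, up to normalization, entries of the certificates in \cite[Tables~I and~II]{KTM19}, so the optimal solutions are due to Kiah \etal\ Our contribution is the splitting into pieces and the count \eqref{eq:four}, which produce these values and prove their optimality together.
\item For $w=L-1$, the hypothesis $m\le2L-2$ was needed only in the last paragraph of the proof. The rest holds for $m\le2L$.
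\end{enumerate}
\end{remark}

In the top case the load on $\cS_m$ is exactly $(m+2-1/L)/(2L)$, which exceeds one when $L\ge2$ and $m\ge2L-1$. So the dual solution of~\cite{KTM19} is infeasible for $m\in\{2L-1,2L\}$. The formula itself also fails there.

\begin{example}
For $m=3$, $L=2$ and $w=1$, the levels have sizes $1,6,12,8$, so $F=6$. Give the words of $\cS_0,\cS_1,\cS_2,\cS_3$ the values $0,\frac{5}{30},\frac{8}{30},\frac{6}{30}$, respectively. The balls centered at these levels receive masses $1,\frac{37}{30},1,1$. This is a cover of mass $29/5<6$.
\end{example}

The next proposition supplies the correct values. Nothing above depends on it, and its proof is given in the Appendix.

\begin{proposition}\label{prop:boundary}
Let $L\ge2$, $w=L-1$ and $m\in\{2L-1,2L\}$. Then $\Phi_1(\cS(m,L,w))<F$. For $L\ge4$,
\begin{equation}\label{eq:boundary}
\Phi_1(\cS(m,L,w))=F-\frac{(m-1)(3L-m)\big(L(m-2L+2)-1\big)L^{m-3}}{6(mL-1)}.
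\end{equation}
For $L\in\{2,3\}$, the four values are listed in Table~\ref{table:small}.
\end{proposition}

\section{Concluding Remarks}

For CSCCs, the generalized sphere-packing bound is determined by a single number, the maximum degree. For single-error-correcting SECCs in the range of Theorem~\ref{thm:secc}, it is a sum of independent contributions, one for every four levels. In the cases of Proposition~\ref{prop:boundary}, the sum $F$ is still a valid upper bound on the code size, but the linear program gives a strictly smaller one.

Our SECC argument uses the fact that $b_k$ depends only on the level. This fails when $m\ge2$ and $1\le w\le L-2$, and we do not treat those parameters. We also do not revisit the asymptotic rate bounds of~\cite{KTM19}, which are independent of the closed forms.

\appendix[The Cases $m=2L-1$ and $m=2L$]

We prove Proposition~\ref{prop:boundary}. Identify a vector $v=(v_0,\ldots,v_m)$ with the function that equals $v_k$ on $\cS_k$ and vanishes outside $\cS$. With $v_{-1}=v_{m+1}=0$, put
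\[(Av)_k\triangleq kv_{k-1}+v_k+(m-k)Lv_{k+1}.\]
This is both the mass that $v$ gives to a ball centered in $\cS_k$ and the load that $v$ places on a word of $\cS_k$. A word outside $\cS$ has two zeros in some subblock, so it lies in at most two balls, neither centered at level $0$. Hence a nonnegative $v$ is a cover if $(Av)_k\ge1$ for all $k$. It is a packing if $(Av)_k\le1$ for all $k$ and $v_k\le1/2$ for all $k\ge1$.

For $L\in\{2,3\}$, Table~\ref{table:small} gives a cover and a packing that satisfy these conditions and have the same mass.

\begin{table}[h]
\caption{Optimal covers and packings for $L\in\{2,3\}$}
\label{table:small}
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|c|l|l|c|c|}\hline
$(m,L)$ & Cover & Packing & $\Phi_1$ & $F$\\ \hline
$(3,2)$ & $(0,5,8,6)/30$ & $(1,0,1,2)/5$ & $29/5$ & $6$\\
$(4,2)$ & $(73,18,21,40,57)/217$ & $(73,18,21,40,57)/217$ & $2913/217$ & $15$\\
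$(5,3)$ & $(63,0,0,7,11,8)/63$ & $(0,7,5,0,15,30)/105$ & $928/7$ & $136$\\
$(6,3)$ & $(83,139,4,0,30,42,30)/282$ & $(0,8460,9588,10481,1036,18220,42960)/152280$ & $122681/282$ & $455$\\ \hline
\end{tabular}
\end{table}

Now let $L\ge4$. By Remark~\ref{rem:secc}(iii), the functions $X_j$ and $Y_j$ with $j\le m-4$ keep their properties, and we replace only $X_m$ and $Y_m$. Put
\[D=mL-1,\qquad g=D-2L(L-1),\qquad c=\frac{(m-1)(3L-m)}{3LD}.\]
Since $g=L-1$ for $m=2L-1$ and $g=2L-1$ for $m=2L$, we have $0<g/D\le(m-1)/D\le1/L$. It follows that $0<c\le(3L-m)/(3L^2)$. Let $y$ and $x$ be the vectors whose only nonzero entries are
\[
(y_{m-2},y_{m-1},y_m)=\Big(\frac1{3L},\frac{1-c}{m},c\Big),\qquad
(x_{m-3},x_{m-1},x_m)=\frac1D\Big(\frac{g}{m-2},L-1,m-1\Big).
\]
Substitution gives $(Ay)_k=1$ for $k=m-3,m-1,m$, and $(Ax)_k=1$ for $k=m-2,m-1,m$. Thus $\|x\|=\|y\|$ by \eqref{eq:count}. Using $y_{m-2}=\frac1m-\frac{cD}{m(m-1)}$, we find
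\[\|y\|=f_m-c\Big(\frac{D}{2}L^{m-2}+L^{m-1}-L^m\Big)=f_m-\frac{cg}{2}L^{m-2}.\]
So the functions $Y=y+Y_{m-4}+Y_{m-8}+\cdots$ and $X=x+X_{m-4}+X_{m-8}+\cdots$ both have mass equal to the right side of \eqref{eq:boundary}, which is less than $F$.

To see that $Y$ is a cover, we need only check that
\[(Ay)_{m-2}=\frac1{3L}+\frac{2L(1-c)}{m}\ge1.\]
For $m=2L$ this follows from $c\le1/(3L)$. For $m=2L-1$ it follows from $c\le(L+1)/(3L^2)\le1/(2L)$.

To see that $X$ is a packing, note that its summands have disjoint supports and take values at most $1/2$ above level $0$. So it suffices to check loads on $\cS$. Above level $m-3$ only $x$ contributes, and below level $m-4$ only the $X_j$ contribute, so these loads are at most one. At levels $m-4$ and $m-3$, the load from $x$ is at most $4Lx_{m-3}\le4/(m-2)$. The only other load there comes from $X_{m-4}$, whose values are at most $1/b_{m-5}=1/(5L)$. The total is therefore at most
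\[\frac{4}{m-2}+\frac{m-3}{5L}.\]
This equals $1$ for $m=7$ and $11/12$ for $m=8$, and it is less than $4/7+2/5<1$ for $m\ge9$. Lemma~\ref{lem:count} now gives \eqref{eq:boundary}. \hfill$\blacksquare$

\end{document}
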